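# Decision speed guaranteed by pairwise correlations in Poisson populations: a staircase of exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Cain and Shea-Brown showed that pools of $N$ Poisson neurons with the same uniform pairwise correlation can support an optimal decision speed that either grows linearly in $N$ or saturates, depending on higher-order statistics. Does this freedom survive when correlations are slightly nonuniform? We study two-choice decisions based on independent pools of equal-rate Poisson neurons, correlated through synchronous events whose rates all scale with the firing rate. Starting from the additive model with correlation $\rho\in(0,1)$, we let a fraction $\beta\in(0,1)$ of the private spikes be shared in arbitrary groups. We construct correlation matrices of this kind for which every pool in the model, whatever its higher-order statistics, has optimal speed at least of order $N^{1/(2\lfloor1/\beta\rfloor+1)}$. When $1/\beta$ is not an integer, we prove that no matrix of this kind guarantees more, up to a logarithmic factor. In the limit of high accuracy, the speed of every weighted spike integrator stays bounded in $N$. In this model and limit, pairwise correlations alone can therefore rule out saturation and make a nonlinear computation necessary.

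## 1 Introduction

Correlated variability limits what can be gained by averaging the spikes of similarly tuned neurons [2]. It need not limit an ideal observer. Cain and Shea-Brown [1] demonstrated this with two models of Poisson spiking [3] that agree on every pair of cells. In the additive (SIP) model, the speed of the Sequential Probability Ratio Test (SPRT) grows linearly with pool size and far exceeds that of spike integration. In the subtractive (MIP) model it saturates, and integration is nearly optimal. Pairwise measurements cannot tell the two situations apart.

Both models assign the same correlation to every pair in a pool. The Discussion of [1] names correlations that vary across pairs as a challenge, and overlapping feedforward input as the simplest source of correlations. This raises two questions. First, does every weakly nonuniform correlation matrix have a counterpart of the subtractive model, in which optimal performance saturates? Second, if not, how much performance can the matrix alone guarantee?

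Earlier work has found other escapes from saturation. Diverse tuning lets a linear readout avoid shared noise [4, 5]. Nonlinear readouts can exploit stimulus-dependent covariances in Gaussian populations [6], and particular higher-order interactions can increase information [7]. Our cells all have the same tuning, and their shared noise limits linear readouts in the sense of [8]. We seek conclusions that hold for every higher-order structure in our model that is compatible with the pairs.

Mathematically, this is an instance of Boole's problem of bounding the measure of a union from pairwise intersections, which has a classical linear programming formulation [9, 10]. The Dawson–Sankoff bound [11] covers the uniform case. The Gallot–Kounias bound [12, 13] corresponds to the best linear readout, and it stays bounded for all the matrices in our theorems. See [14] for a survey. We know of no earlier determination of the growth of the optimal bound for these matrices.

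We answer both questions for the additive model with a fraction $\beta$ of its private spikes regrouped. For every $\beta>0$, a network of overlapping inputs produces pairwise correlations that force the optimal speed to grow as a power of $N$. When $1/\beta$ is not an integer, we show that the exponent of this network is the largest possible. As $\beta$ decreases, it steps through $1/3,1/5,1/7,\dots$.

## 2 Models of correlated pools and evidence accumulation

### 2.1 Pools and the decision task

A *pool* is a family of numbers $m_A\ge0$, indexed by the nonempty sets $A\subseteq\{1,\dots,N\}$, with $\sum_{A\ni i}m_A=1$ for every cell $i$. At firing rate $\lambda$, the cells of $A$ spike together at the times of a Poisson process of rate $\lambda m_A$. These processes are independent, and we call their points *events*. Each cell is Poisson with rate $\lambda$. This is the standard construction of jointly Poisson spike trains [15], without time shifts.

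Write $\mathbf 1_A$ for the indicator vector of $A$, and $\mathbf 1$ for the all-ones vector. The spike count correlation matrix and the normalized event rate are

$$
\Sigma=\sum_A m_A\mathbf 1_A\mathbf 1_A^{T},\qquad \nu=\sum_A m_A .
$$

Pools with the same $\Sigma$ have the same joint law for every pair of spike trains.

As in [1], the observer sees two independent copies of a pool, firing at known rates $\lambda_p>\lambda_n>0$, and must decide which has the higher rate. The family $m$ does not depend on the stimulus. We write $FC$ for the fraction of correct decisions and $DT$ for the mean decision time, and set

$$
r=\lambda_p/\lambda_n,\qquad J=(\lambda_p-\lambda_n)\log r .
$$

### 2.2 Accumulating evidence over time

The SPRT minimizes decision time at a given accuracy [16]. In our model it counts events, positively for one pool and negatively for the other (Appendix A.1). Stopping at a count difference of $\pm j$ gives

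$$
FC=\frac{1}{1+r^{-j}},\qquad DT=\frac1\nu\cdot\frac{j}{\lambda_p-\lambda_n}\cdot\frac{r^j-1}{r^j+1}. \tag{1}
$$

At each of these accuracy levels, the pool is exactly $\nu$ times faster than a single cell.

To compare different accumulators, we define the *speed*

$$
v=\lim_{\theta\to\infty}\frac{-\log(1-FC)}{DT},
$$

where $\pm\theta$ are the decision thresholds and $N$ is fixed. In the notation of [1], $v=-h_0E[W]/\Delta T$. For the SPRT, $v=\nu J$.

The performance *guaranteed* by a correlation matrix is thus measured by

$$
G(\Sigma)=\min\{\nu:\ m\text{ is a pool with correlation matrix }\Sigma\}. \tag{2}
$$

### 2.3 The case of uniform correlations

Suppose that all pairs have correlation $\rho$. The additive model uses pool-wide events with weight $\rho$ and private spikes with weight $1-\rho$, so $\nu=N(1-\rho)+\rho$. The subtractive model has $\nu=(1-(1-\rho)^N)/\rho$ [1]. Hence $G(\Sigma)\le1/\rho$ for every $N$. Uniform correlations never guarantee more than a bounded advantage over one cell.

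### 2.4 Nonuniform correlations

Fix $\rho,\beta\in(0,1)$, and put

$$
\eta=\beta(1-\rho),\qquad b=(1-\beta)(1-\rho),\qquad L=\lfloor1/\beta\rfloor .
$$

In the additive model, replace a fraction $\beta$ of the private spikes by the output of an arbitrary pool. The resulting correlation matrices form the class

$$
\mathcal C_N(\rho,\beta)=\{\rho\,\mathbf 1\mathbf 1^T+\eta\,C+b\,I:\ C\text{ is the correlation matrix of a pool}\}.
$$

Every pairwise correlation lies in $[\rho,\rho+\eta]$, and the class grows with $\beta$. The minimum in (2) ranges over all pools with matrix $\Sigma$, including those with no private spikes and no pool-wide events.

Throughout, $K$ denotes a positive constant that depends only on $\rho$ and $\beta$. Its value may change between occurrences.

## 3 Overlapping inputs and decision making performance

Let $k=L+1$, the smallest integer with $k\beta>1$. Take $n$ independent input lines. For each set $S$ of $k$ lines, include $M$ cells that spike whenever a line in $S$ fires. Each line has weight $\eta/k$. Add pool-wide events with weight $\rho$ and private spikes with weight $b$. Two distinct cells with input sets $S$ and $S'$ then have correlation

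$$
\rho+\eta\,|S\cap S'|/k. \tag{3}
$$

Taking $M$ of order $n^{k-1}$ gives $N$ of order $n^{2k-1}$. This yields our first main result: *an arbitrarily small departure from uniform correlation can exclude every saturating higher-order structure.*

**Theorem 1.** Let $\rho,\beta\in(0,1)$. For all sufficiently large $N$ there is $\Sigma\in\mathcal C_N(\rho,\beta)$ with

$$
G(\Sigma)\ge K^{-1}N^{1/(2L+1)} .
$$

All but a fraction $KN^{-1/(2L+1)}$ of its off-diagonal entries equal $\rho$ exactly.

The proof is in Appendix B. The idea is that the correlations (3) force events to recruit cells nearly additively in their input sets. An event involving many lines can assign a recruitment probability of at most about $1/k$ to most of them, since otherwise some group of cells would be recruited with probability above one. Such weak recruitment spends $k$ times as many spikes to produce the same covariance. When $k\beta>1$, the cells do not have that many spikes to spend. Part of the covariance must then come from events that involve few lines, and these must be numerous.

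## 4 Merged events and the limit of the guarantee

Our second main result is that *no other pattern of sharing forces a larger exponent.*

**Theorem 2.** Let $\rho,\beta\in(0,1)$, and suppose that $1/\beta$ is not an integer. For all sufficiently large $N$, every $\Sigma\in\mathcal C_N(\rho,\beta)$ satisfies

$$
G(\Sigma)\le K\,(N\log^8N)^{1/(2L+1)} .
$$

Together, the theorems give

$$
\max_{\Sigma\in\mathcal C_N(\rho,\beta)}G(\Sigma)=N^{\frac{1}{2\lfloor1/\beta\rfloor+1}+o(1)}\qquad(1/\beta\text{ not an integer}). \tag{4}
$$

The exponent is $1/3$ for $\frac12<\beta<1$, it is $1/5$ for $\frac13<\beta<\frac12$, and so on. At $\beta=1/L$, monotonicity in $\beta$ places the growth between the two adjacent steps.

The proof, in Appendix C, rests on merging events. Combine the events of $C$ in batches that hit each cell $s\ll1$ times on average. Let each hit add slightly less than $1/L$ to the cell's firing probability. The spike budget permits this because $L\beta<1$, and batches are needed only at a rate of order $1/s$.

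A fraction at most $s^{L+1}$ of the cells receive too many hits, and their probabilities must be clipped at one. Heuristically, clipping can be hidden from the pairwise statistics as long as $N(s^{L+1})^2\ll s$, which gives the exponent $1/(2L+1)$. We make this precise in the dual of the linear program (2), so the proof establishes that a slow pool exists without writing it down.

The baseline $\rho>0$ is essential. For $\rho=0$ and even $N$, split the cells into two halves and match them in pairs across the halves. Give each half and each matched pair an event of weight $\eta/2$, and make the remaining spikes private. Unmatched cells in opposite halves are uncorrelated. In any pool with this matrix, an event containing a matched pair therefore contains no other cell, and $G(\Sigma)\ge\eta N/4$.

## 5 Nonlinear computations and guaranteed performance

A *weighted spike integrator* adds $w_i$ for each spike of cell $i$ in the first pool and subtracts $w_i$ for the corresponding cell in the second. It stops at thresholds $\pm\theta$. We require $w\cdot\mathbf 1>0$, so that it drifts toward the correct answer.

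**Proposition 3.** For every pool with correlation matrix $\Sigma$, every weighted spike integrator has speed

$$
v\le J\,\frac{r-1}{\log r}\cdot\frac{(w\cdot\mathbf 1)^2}{w^T\Sigma w}.
$$

For $\Sigma\in\mathcal C_N(\rho,\beta)$, the last factor is at most $1/\rho$.

The proof is in Appendix A.2. At the firing rates used in [1], $(r-1)/\log r\approx1.07$. Combining the proposition with Theorem 1 gives our third main result: *pairwise correlations can make a nonlinear computation necessary for optimal speed.*

**Corollary 4.** Fix $\rho$, $\beta$ and $r$. For every pool with the correlation matrix of Theorem 1, the speed of the SPRT exceeds that of every weighted spike integrator by a factor at least of order $N^{1/(2L+1)}$.

Integrating a single cell already achieves speed $J$. By Theorem 2, the exponent in Corollary 4 is therefore also optimal within $\mathcal C_N(\rho,\beta)$ when $1/\beta$ is not an integer.

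## 6 Discussion

For uniform correlations, [1] showed that higher-order statistics decide whether optimal performance saturates. Only one side of that alternative is stable under the perturbations studied here. Every matrix in $\mathcal C_N(\rho,\beta)$ admits a fast pool, since its defining pool has $\nu\ge bN$. A saturating pool can cease to exist for any $\beta>0$, even though almost all pairs retain correlation exactly $\rho$. Equation (4) measures the largest possible failure of saturation.

These conclusions rely on exact synchrony and on a stimulus that scales all event rates together, as in both models of [1]. The comparison with integrators concerns the high-accuracy limit. At short decision times an integrator may finish before any large event occurs, as observed in [1]. Theorem 1 also uses the exact correlation matrix, and its constant is small. It does not predict a measurable advantage in a pool of a few hundred cells.

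We have not determined whether the logarithmic factor in Theorem 2 is needed, or what the exponent is when $1/\beta$ is an integer.

## Appendix A. Speeds of the two accumulators

### A.1 The SPRT

Distinct events almost surely occur at distinct times, so the spike trains reveal every event and its set $A$. Under either hypothesis these sets are independent with law $m_A/\nu$, and they cancel from the likelihood ratio. If $n_1(t)$ and $n_2(t)$ are the two event counts, the log-likelihood ratio is

$$
(n_1(t)-n_2(t))\log r.
$$

When the first pool is preferred, the count difference steps up at rate $\nu\lambda_p$ and down at rate $\nu\lambda_n$. The gambler's ruin formulas give (1).

### A.2 Weighted spike integration (Proposition 3)

Put $\omega_A=w\cdot\mathbf 1_A$. The accumulator $E_t$ is a compound Poisson process with bounded jumps and drift $\gamma=(\lambda_p-\lambda_n)\,w\cdot\mathbf 1>0$. By convexity, there is a unique $h>0$ with

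$$
\sum_Am_A\big[\lambda_p(e^{-h\omega_A}-1)+\lambda_n(e^{h\omega_A}-1)\big]=0 .
$$

Apply optional stopping to the martingales $e^{-hE_t}$ and $E_t-\gamma t$. Since the overshoot is bounded, $1-FC=e^{-h\theta+O(1)}$ and $DT=(\theta+O(1))/\gamma$. Hence $v=h\gamma$.

Adding $h\gamma$ to both sides of the root equation gives

$$
h\gamma=\sum_Am_A\big[\lambda_p(e^{-h\omega_A}-1+h\omega_A)+\lambda_n(e^{h\omega_A}-1-h\omega_A)\big].
$$

Both parenthesized terms are nonnegative, $\lambda_p>\lambda_n$, and $2\cosh x-2\ge x^2$. Therefore $h\gamma\ge\lambda_nh^2\,w^T\Sigma w$, and

$$
v\le\frac{\gamma^2}{\lambda_n\,w^T\Sigma w}.
$$

This is the stated bound. For $\Sigma\in\mathcal C_N(\rho,\beta)$, the matrix $\Sigma-\rho\mathbf 1\mathbf 1^T$ is positive semidefinite, which gives the last claim. ∎

## Appendix B. The lower bound (Theorem 1)

We construct a quadratic function of spike patterns that is bounded above on every event, but whose total is large. The total depends only on $\Sigma$.

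### B.1 Nearly additive functions of the input set

Let $k\ge2$ and $n\ge2k$. Given a function $p$ on the $k$-element subsets of $\{1,\dots,n\}$, write its least-squares additive fit as

$$
p(S)=\sum_{e\in S}y_e+\varphi(S).
$$

The residual $\varphi$ is orthogonal to each function $S\mapsto\mathbf 1[e\in S]$. These $n$ functions are linearly independent, so $y$ and $\varphi$ are well defined and linear in $p$. Put

$$
F=\sum_ey_e\Big(y_e-\frac1k\Big),\qquad X=\sum_S\varphi(S)^2 .
$$

The following lemma is in the spirit of stability results for nearly linear Boolean functions on this domain [17], though it does not use them.

**Lemma 5.** If $0\le p\le1$, then $F-X\le14k$.

*Proof.* Let $\bar p$ be the mean of $p$. Constants lie in the fitted space, so

$$
\sum_ey_e=n\bar p/k. \tag{5}
$$

By orthogonality, the mean of $p$ over the sets containing $e$ is

$$
\bar p+\frac{n-k}{n-1}\Big(y_e-\frac{\bar p}k\Big).
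$$

Both means lie in $[0,1]$, so $|y_e-\bar p/k|\le2$. Let $t_e$ be the distance from $y_e$ to $[0,1/k]$. Then $t_e\le2$, and

$$
y_e(y_e-1/k)\le t_e(t_e+1/k)\le\tfrac52t_e .
$$

Let $P=\{e:y_e<0\}$ and $g=|P|$. If $g<k$, then $\sum_{e\in P}t_e\le2k$. If $g\ge k$, then $p\ge0$ implies $\varphi(S)\ge\sum_{e\in S}t_e$ for every $S\subseteq P$. Summing over these $S$ and applying Cauchy–Schwarz,

$$
\binom{g-1}{k-1}\sum_{e\in P}t_e\le\sqrt{\binom gkX}.
$$

For $k\ge2$ we have $\binom{g-1}{k-1}\ge g/k$, and so $\binom gk=\frac gk\binom{g-1}{k-1}\le\binom{g-1}{k-1}^2$. Thus $\sum_{e\in P}t_e\le2k+\sqrt X$ in either case.

The same argument applied to $1-p$ bounds the sum over $\{e:y_e>1/k\}$. Therefore

$$
F\le10k+5\sqrt X\le10k+\tfrac{25}4+X\le14k+X .\qquad∎
$$

### B.2 Evaluating the quadratic

Let $k=L+1$, and set

$$
\Delta=(k-1)\eta-b=(1-\rho)(k\beta-1)>0,\qquad M=\Big\lceil\frac{2k^2}{n\Delta}\binom nk\Big\rceil,\qquad N_0=M\binom nk .
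$$

Since $N_0\le Kn^{2k-1}$, for large $N$ we can choose $n\ge\max(2k,\,K^{-1}N^{1/(2k-1)})$ with $N_0\le N$.

Build the pool of Section 3 on $N_0$ cells. Give each remaining cell only pool-wide events and private spikes. The resulting matrix $\Sigma$ lies in $\mathcal C_N(\rho,\beta)$. Two uniformly chosen input sets intersect with probability at most $k^2/n$, which proves the claim about its entries.

For $x\in\{0,1\}^N$, let $p(S)$ be the fraction of active cells among the $M$ cells with input set $S$. Define $\Psi(x)=F-X$. This is a polynomial of degree two in $x$ with no constant term. Since $x_i^2=x_i$, the sum $\sum_Am_A\Psi(\mathbf 1_A)$ depends only on the correlation matrix of $m$. We evaluate it in the constructed pool.

- A pool-wide event has $y_e=1/k$ for all $e$ and $\varphi=0$. Hence $\Psi=0$.
- An event on line $e$ has $y_e=1$, all other coefficients zero, and $\varphi=0$. Hence $\Psi=1-1/k$. These events have total weight $n\eta/k$.
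- A private spike of one of the $N_0$ cells has $\bar p=1/N_0$. By (5), $F\ge-n/(k^2N_0)$. Also $X\le\sum_Sp(S)^2=1/M^2$. These events have total weight $bN_0$.
- A private spike of any remaining cell has $\Psi=0$.

Every pool with matrix $\Sigma$ therefore satisfies

$$
\sum_Am_A\Psi(\mathbf 1_A)\ge\frac{n}{k^2}\big[(k-1)\eta-b\big]-\frac1M\binom nk\ge\frac{n\Delta}{2k^2}.
$$

By Lemma 5, the left side is at most $14k\nu$. Thus $\nu\ge n\Delta/(28k^3)$. Since $2k-1=2L+1$, Theorem 1 follows. ∎

## Appendix C. The upper bound (Theorem 2)

Write $\Sigma=\rho\mathbf 1\mathbf 1^T+\eta C+bI$, where $C=\sum_Ac_A\mathbf 1_A\mathbf 1_A^T$ and $\sum_{A\ni i}c_A=1$. We use $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices.

Fix $\Lambda$ with $L<\Lambda<1/\beta$. This is possible because $1/\beta$ is not an integer. Set

$$
\varepsilon=\frac{c}{\log N},\qquad s=\Big(\frac{\varepsilon^8}{N}\Big)^{1/(2L+1)},
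$$

where $c\in(0,1]$ will be chosen at the end. Until then, no constant $K$ depends on $c$. For large $N$ we have $s\le\varepsilon\le\frac12$ and $s\le\min(\rho/4,\Lambda-1)$.

### C.1 The dual problem

By linear programming duality, $G(\Sigma)$ is the maximum of $\Phi=\langle Q,\Sigma\rangle$ over symmetric matrices $Q$ with $\mathbf 1_A^TQ\mathbf 1_A\le1$ for all $A$. Fix such a $Q$ with $\Phi\ge0$. Let $\ell$ be its diagonal and $a$ its off-diagonal part, and put

$$
q(z)=\ell\cdot z+z^Taz,\qquad\bar\ell=\ell\cdot\mathbf 1,\qquad\bar a=\mathbf 1^Ta\mathbf 1 .
$$

The function $q$ is affine in each coordinate, so $q\le1$ on $[0,1]^N$. Moreover,

$$
\Phi=\bar\ell+\rho\bar a+\eta\langle a,C\rangle. \tag{6}
$$

Let $R=1-q(\frac12\mathbf 1)\ge0$ and $U=(R+1)\log N$.

The quadratic $f(t)=1-q(t\mathbf 1)$ is nonnegative on $[0,1]$, with $f(0)=1$ and $f(\frac12)=R$. The identity $f(\frac14)=\frac38f(0)+\frac34f(\frac12)-\frac18f(1)$ gives $0\le f(1)\le3+6R$. These three values determine the coefficients of $f$, so

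$$
|\bar\ell|+|\bar a|\le K(R+1). \tag{7}
$$

For $x\in\{\pm1\}^N$,

$$
2\ge q\Big(\frac{\mathbf 1+x}2\Big)+q\Big(\frac{\mathbf 1-x}2\Big)=2(1-R)+\tfrac12x^Tax,
$$

so $x^Tax\le4R$.

We use the following Grothendieck-type inequality of Charikar and Wirth [18]; see also [19, Section 3]. There is an absolute constant $K_0$ such that, for $N\ge2$ and every symmetric $N\times N$ matrix $a$ with zero diagonal,

$$
\max\{\langle a,\Theta\rangle:\Theta\succeq0,\ \Theta_{ii}=1\}\le K_0\log N\max_{x\in\{\pm1\}^N}x^Tax .
$$

The semidefinite program on the left is strictly feasible. Its dual therefore supplies a vector $d$ with

$$
B=\operatorname{diag}(d)-a\succeq0,\qquad D=\sum_id_i\le KU .
$$

Here $d_i=B_{ii}\ge0$. Write $\|z\|_B^2=z^TBz$. From $\Phi\ge0$, (6) and (7),

$$
\|\mathbf 1\|_B^2=D-\bar a\le KU,\qquad\langle B,C\rangle=D-\langle a,C\rangle\le KU. \tag{8}
$$

We also need a bound outside the unit cube. If $H\ge1$ and $z\in[0,H]^N$, then

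$$
q(z)=Hq(z/H)+(1-1/H)\,z^Taz\le H+\sum_id_iz_i^2. \tag{9}
$$

### C.2 Merging events

Let $d(A)=\sum_{i\in A}d_i$. Call $A$ *heavy* if $d(A)>sD/\varepsilon$, and *light* otherwise. Since $\sum_Ac_Ad(A)=D$,

$$
\pi:=s\sum_{A\text{ heavy}}c_A\le\varepsilon .
$$

Let $C^{\rm light}$ be the light part of $C$, and let $\mu_i=\sum_{A\ni i,\ A\text{ light}}c_A\le1$.

Define $Y=\sum_{A\text{ light}}n_A\mathbf 1_A$, where the $n_A$ are independent Poisson variables with means $sc_A$. Each $Y_i$ is Poisson with mean $s\mu_i\le s$. Independently, let $V=\mathbf 1_A$ with probability $sc_A$ for each heavy $A$, and let $V=0$ otherwise. Put

$$
Z=\begin{cases}Y,&V=0,\\ V+s\mu,&V\ne0.\end{cases}
$$

Then $E[Z\mid V]=V+s\mu$, so $E[Z]=s\mathbf 1$ and $\operatorname{Cov}Z=\operatorname{Cov}V+(1-\pi)\operatorname{Cov}Y$. This gives

$$
E[ZZ^T]=s^2\mathbf 1\mathbf 1^T+sC-\Gamma,\qquad\Gamma=s^2(\mathbf 1-\mu)(\mathbf 1-\mu)^T+\pi sC^{\rm light}.
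$$

The matrix $\Gamma$ is positive semidefinite, with diagonal entries at most $2\varepsilon s$. Hence $\langle a,\Gamma\rangle\le2\varepsilon sD$ and $\langle B,\Gamma\rangle\ge0$. By (8),

$$
E\|Y\|_B^2\le\frac{E\|Z\|_B^2}{1-\pi}\le KsU. \tag{10}
$$

Now define

$$
T=\frac{s\bar\ell}{\Lambda}+\frac{s^2\bar a+s\langle a,C\rangle}{\Lambda^2}=E[q(Z/\Lambda)]+\frac{\langle a,\Gamma\rangle}{\Lambda^2}.
$$

When $V\ne0$, the vector $Z/\Lambda$ lies in the unit cube because $1+s\le\Lambda$. Thus

$$
T\le\pi+(1-\pi)E[q(Y/\Lambda)]+2\varepsilon sD. \tag{11}
$$

### C.3 The cost of clipping

**Lemma 6.** $E[q(Y/\Lambda)]\le2L+2+K\varepsilon sU$.

*Proof.* Put $z=Y/\Lambda$. Let $\hat z_i=\min(z_i,1)$, $\delta=z-\hat z$, and $H=\max(1,\max_iY_i)$. For every integer $j\ge0$,

$$
E(Y_i-j)_+\le E\binom{Y_i}{j+1}\le s^{j+1}.
$$

Taking $j=2L$ gives $E[H]\le2L+Ns^{2L+1}\le2L+1$. Taking $j=L$, and using $\delta_i\le(Y_i-L)_+$, gives

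$$
E\|\delta\|_B\le\sum_i\sqrt{d_i}\,E[\delta_i]\le s^{L+1}\sqrt{ND}=\varepsilon^4\sqrt{sD}.
$$

Call an outcome *bad* if $\|\delta\|_B>\varepsilon\sqrt{sD}$. By Markov's inequality, bad outcomes have probability at most $\varepsilon^3$. If $D=0$, there are none.

*Good outcomes.* Expand $q(z)=q(\hat z)+q(\delta)+2\hat z^Ta\delta$. We have $q(\hat z)\le1$, and (9) applies to $\delta$. Also

$$
\hat z^Ta\delta=\sum_id_i\hat z_i\delta_i-z^TB\delta+\|\delta\|_B^2 .
$$

On a good outcome, Cauchy–Schwarz therefore gives

$$
q(z)\le1+H+\sum_id_i(\delta_i^2+2\delta_i)+2\varepsilon\sqrt{sD}\,\|z\|_B+2\varepsilon^2sD .
$$

If $\delta_i>0$, then $Y_i\ge2$ and $\delta_i^2+2\delta_i\le Y_i^2\le2Y_i(Y_i-1)$. The sum over $i$ thus has mean at most $2s^2D$. By (10), the last three terms together have mean at most $K\varepsilon sU$.

*Bad outcomes.* By (9),

$$
q(z)\le H+\sum_id_iY_i(Y_i-1)+d\cdot Y .
$$

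The middle term has mean at most $s^2D$. The variable $d\cdot Y$ has mean at most $sD$ and variance

$$
s\sum_{A\text{ light}}c_Ad(A)^2\le s^2D^2/\varepsilon .
$$

By Cauchy–Schwarz, its expectation over the bad outcomes is at most

$$
\sqrt{(2s^2D^2/\varepsilon)\,\varepsilon^3}=\sqrt2\,\varepsilon sD .
$$

Adding the two cases gives $E[q(z)]\le1+E[H]+K\varepsilon sU$. ∎

Combining the lemma with (11),

$$
T\le2L+3+K\varepsilon sU. \tag{12}
$$

### C.4 The remaining uniform part

Let $\alpha_1=1-\eta\Lambda$ and $\alpha_2=\rho-\eta s$. By (6) and the definition of $T$,

$$
\Phi=\frac{\eta\Lambda^2}{s}\,T+\alpha_1\bar\ell+\alpha_2\bar a .
$$

Since $\beta\Lambda<1$, we have $\alpha_1-\rho=(1-\rho)(1-\beta\Lambda)>0$. Put

$$
\kappa=\min(\rho,\alpha_1-\rho),\qquad\alpha_1'=\alpha_1-\kappa/2,\qquad\alpha_2'=\alpha_2-\kappa/4 .
$$

Then $\rho/2\le\alpha_2'\le\alpha_1'\le1$, and

$$
\alpha_1\bar\ell+\alpha_2\bar a=\kappa\,q(\tfrac12\mathbf 1)+\frac{(\alpha_1')^2}{\alpha_2'}\,q\Big(\frac{\alpha_2'}{\alpha_1'}\mathbf 1\Big)\le\kappa(1-R)+\frac2\rho .
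$$

Now use (12) and $\varepsilon U=c(R+1)$. For a constant $K_1$ depending only on $\rho$ and $\beta$,

$$
\Phi\le\frac{K_1}{s}+K_1c\,(R+1)+\kappa(1-R)+\frac2\rho .
$$

Choose $c=\min(1,\kappa/K_1)$. The coefficient of $R$ is then nonpositive, so

$$
\Phi\le\frac{K_1}s+2\kappa+\frac2\rho\le K(N\log^8N)^{1/(2L+1)} .
$$

This holds for every feasible $Q$, which proves Theorem 2. ∎
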